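\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pro{\mathbb{P}}
\DeclareMathOperator\FDR{FDR}
\DeclareMathOperator\Pwr{Power}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\kl{kl}
\DeclareMathOperator\Ber{Ber}
\DeclareMathOperator\Bin{Bin}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\bb{\mathbf{b}}
\def\ep{\varepsilon}
\def\what{\widehat}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{con}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{proc}{Procedure}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{\textbf{Minimax Power for Robust Network Exploration}}
\author{Claude}
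\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of network edges from $n$ arbitrarily dependent binary time series of length $T$. Toyoda and Uematsu (2024) control the false discovery rate (FDR) in this problem, and prove that the power tends to one when the time average of each relevant edge exceeds the null level by a fixed margin. We keep their FDR guarantee and obtain a minimax power theory that allows an edge to be active only in bursts. The number, lengths, heights and timing of the bursts are arbitrary and unknown. We construct one $e$-variable per edge, computable in polynomial time, and bound the power of the e-BH procedure from below by an explicit variational formula, in finite samples and under any dependence. For sparse networks, under a mild condition, the same formula bounds power minus FDR from above for every procedure, even if the edges are independent and the lengths and heights are known. The two bounds differ by a shift of order $\log\log T$ in the log-likelihood ratio of each burst and by a vanishing relative change of threshold. Sharp thresholds in closed form follow.
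\end{abstract}
\textbf{Keywords.} Multiple test, False discovery rate control, Minimax power, E-value, Multiscale scan.

\section{Introduction}

Large records of interactions are often searched for relationships before there is a theory to say which ones should exist. The outcome of such a search is useful if few of the reported relationships are spurious and few of the real ones are overlooked. The second requirement is delicate because interactions tend to come in bursts \citep{holme}. Two people may write to each other every day for a week and then fall silent for a year, so that their average activity says little.

\citet{TU} give a framework for this search, which they call network exploration. Each of $n$ potential edges is a binary time series of length $T$. An edge is null if its conditional probability of connection never exceeds a given level $\pi$, and no restriction is placed on the dependence across edges or over time. Their main result has two parts. First, the e-BH procedure with betting $e$-variables, and the procedure of \citet{BY} (BY) with binomial $p$-variables, control the false discovery rate (FDR) for all $n$ and $T$. Second, the power tends to one if $\log n=o(T)$ and the time average of each non-null edge converges to a constant above $\pi$. The second part does not cover an edge that is active only for short periods, although such an edge is non-null. It also leaves open how much power is attainable.

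In this article, we address both points. Our methodology retains the e-BH procedure and changes its input. For each edge we compute binomial $p$-variables on time windows of many scales, turn them into $e$-variables, and take a weighted sum of their products over all families of disjoint windows. No knowledge of the network is used.

On the theoretical side, we show that the FDR guarantee is unchanged and that the power still tends to one under the conditions above. Our main result concerns edges with bursts of arbitrary lengths $\ell_1,\dots,\ell_K$ and arbitrary heights. Let $\Lambda_k$ be the log-likelihood ratio of the $k$th burst and $s$ the number of non-null edges. Up to a shift of order $\log\log T$ in each summand and a vanishing relative change of the threshold, the power is at least
\begin{equation}\label{eq:informal}
\min_{T_1+\dots+T_K\le T}\ \Pro\left\{\sum_{k=1}^K\Big(\Lambda_k-\log\frac{T_k}{\ell_k}\Big)_+>\log\frac ns\right\}-o(1)
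\end{equation}
under any dependence (Theorem \ref{thm:power}). If $s=o(n)$, then under a mild condition no procedure can guarantee more than \eqref{eq:informal} plus its own FDR, again up to such a shift (Theorem \ref{thm:lower}). For example, one burst of length $\ell$ and height $\theta$ is discovered once $\ell\kl(\theta,\pi)$ passes $\log\{nT/(s\ell)\}$, and the constant is sharp. The BY and the e-BH with the default bets of \citet{TU} can have power zero for every $\ell\le\pi T$.

Three lines of work are close to ours. The first improves the selection step under arbitrary dependence, through closure and admissibility \citep{Xu,SunWang,Ramdas}. These methods take the $e$- or $p$-variables as given, and Section \ref{sec:comp} shows that a better selection step alone cannot repair the loss just described. The second concerns minimax multiple testing \citep{AC,ACR,Ghosh}. In particular, \citet{ACR} find the sharp value of FDR plus false negative rate for sparse sequences with one independent observation per hypothesis. We use the same criterion, but each of our alternatives is a large composite class and the edges are dependent. The third concerns the detection of blocks in Gaussian noise, under a single global null. The cost $\log(T/\ell)$ of locating one block is due to \citet{DS}; see also \citet{ADH} and \citet{CW}. \citet{KW} extend the boundary of \citet{DJ} to many blocks of equal length, and a recent preprint \citep{blocks} treats heterogeneous blocks. In our problem an edge may fall below the null level between bursts, and the relevant significance level $s/n$ may be exponentially small. Both features change the boundary of \citet{KW}, as shown in Section \ref{sec:many}. We are not aware of an earlier version of \eqref{eq:informal}. Borrowed tools are credited where they are used.

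Section \ref{sec:pre} sets up the model and the power benchmark. Section \ref{sec:method} describes the procedure, and Section \ref{sec:theory} states its properties. Section \ref{sec:explicit} evaluates the benchmark in two families of examples, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Section \ref{sec:model} recalls the testing problem. Section \ref{sec:bursts} defines burst patterns, and Section \ref{sec:bench} defines the quantity that governs the power.

\subsection{Network exploration as a multiple test}\label{sec:model}

Fix $\pi\in(0,1)$. We observe $X_{it}\in\{0,1\}$ for $i\in[n]=\{1,\dots,n\}$ and $t\in[T]$. Let $\cF_t$ be generated by all observations up to time $t$, and put $\xi_{it}=\E[X_{it}\mid\cF_{t-1}]$. Following \citet{TU}, the null edges and the \textit{$\pi$-connectable} edges are
\[
\cH_0=\Big\{i\in[n]:\max_{t\in[T]}\xi_{it}\le\pi\ \text{a.s.}\Big\},\qquad \cH_1=[n]\setminus\cH_0 .
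\]
By a \textit{network} we mean a joint law of the $X_{it}$. A procedure returns a set $\what\cH_1\subset[n]$, possibly using external randomization, and is assessed by
\[
\FDR=\E\left[\frac{|\cH_0\cap\what\cH_1|}{|\what\cH_1|\vee1}\right],\qquad
\Pwr=\E\left[\frac{|\cH_1\cap\what\cH_1|}{|\cH_1|}\right].
\]
In statements on power we assume $s:=|\cH_1|\ge1$ and write $L=\log(n/s)$.

\subsection{Burst patterns}\label{sec:bursts}

\begin{defi}\label{def:pattern}
A \textit{pattern} is a list $\bb=((\ell_k,\theta_k))_{k\in[K]}$ of lengths $\ell_k\in\mathbb N$ and heights $\theta_k\in(\pi,1]$ with $\sum_k\ell_k\le T$. Edge $i$ \textit{carries} $\bb$ if there are $(\cF_t)$-stopping times $\tau_1,\dots,\tau_K$ such that, almost surely, the intervals $\{\tau_k+1,\dots,\tau_k+\ell_k\}$ are disjoint subsets of $[T]$ and $\xi_{it}\ge\theta_k$ throughout the $k$th interval. These intervals are the \textit{bursts}.
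\end{defi}

The bursts may occur in any order, and $\xi_{it}$ is unrestricted outside them. Every edge carries the empty pattern, for which $K=0$.

\begin{ex}[Constant activity]
If $\xi_{it}=\pi_i>\pi$ for all $t$, the edge carries the single burst $(T,\pi_i)$. We allow $\pi_i$ to approach $\pi$ as $T$ grows.
\end{ex}

\begin{ex}[Structural breaks]
If $\xi_{it}$ is deterministic and piecewise constant in $t$, the edge carries the list of those pieces that lie above $\pi$.
\end{ex}

\begin{ex}[Triggered activity]
Suppose that each of $K$ events elsewhere in the network starts a separate conversation along edge $i$, which lasts at least $\ell$ days and has $\xi_{it}\ge\theta$. The edge carries $K$ copies of $(\ell,\theta)$, at times that depend on the other edges.
\end{ex}

\subsection{A benchmark for the power}\label{sec:bench}

Let $\kl(x,y)$ be the Kullback--Leibler divergence of $\Ber(x)$ from $\Ber(y)$. Put
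\[
\phi_\theta(z)=z\log\frac\theta\pi+(1-z)\log\frac{1-\theta}{1-\pi},\qquad I(\theta)=\phi_\theta(\theta)=\kl(\theta,\pi),
\]
with $0\log0=0$. Given a pattern, let $Z_{ku}\sim\Ber(\theta_k)$ be independent for $k\in[K]$ and $u\in[\ell_k]$, and let $\Lambda_k=\sum_{u=1}^{\ell_k}\phi_{\theta_k}(Z_{ku})$.

\begin{defi}\label{def:beta}
An \textit{allocation} is a list of positive reals $T_1,\dots,T_K$ with $\sum_kT_k\le T$, such that $T_k=T_{k'}$ whenever $(\ell_k,\theta_k)=(\ell_{k'},\theta_{k'})$. For $x\ge0$ and $c\in\mathbb R$, define
\[
W(c)=\sum_{k=1}^K\Big(\Lambda_k-\log\frac{T_k}{\ell_k}-c\Big)_+,\qquad
\beta_\bb(x,c)=\min_{\text{allocations}}\Pro\{W(c)>x\}.
\]
\end{defi}

The minimum exists because the $Z_{ku}$ have a finite sample space. To read the definition, imagine that the $k$th burst is hidden in a stretch of $T_k$ time points. Locating it costs $\log(T_k/\ell_k)$, and only the surplus of $\Lambda_k$ over this cost counts as evidence. The minimum picks the least favorable way to share the time among the bursts. For $K$ identical bursts it is attained at $T_k=T/K$.

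\section{Methodology}\label{sec:method}

Section \ref{sec:ebh} recalls the selection rule. Section \ref{sec:evar} constructs its input, and Section \ref{sec:comp} compares the result with the existing procedures.

\subsection{The e-BH procedure}\label{sec:ebh}

A statistic $E_i\ge0$ is an \textit{$e$-variable} if $\E[E_i]\le1$ whenever $i\in\cH_0$. For $\alpha\in(0,1)$, the e-BH of \citet{WR} is the procedure of \citet{BH} applied to the $1/E_i$. That is, let $\hat r$ be the largest $r\in[n]$ such that at least $r$ of the $E_i$ reach $n/(\alpha r)$. Then $\what\cH_1=\{i:E_i\ge n/(\alpha\hat r)\}$, and $\what\cH_1=\emptyset$ if there is no such $r$.

\subsection{Construction of multiscale e-variables}\label{sec:evar}

Throughout, let
\[
M=\max\{8,\lceil\log T\rceil\},\qquad \delta=M^{-2},\qquad \bar a=\lfloor\log T/\log M\rfloor .
\]
Note that $T\le e^M$ and $\bar a+2\le M$. For $a=0,\dots,\bar a$, cut $[T]$ into consecutive \textit{cells} of length $M^a$, the last of which may be shorter. A \textit{window of scale $a$} is a nonempty union of at most $M^5$ consecutive cells. We write $a(J)$ for the scale of a window $J$, and treat windows of different scales as distinct even if they coincide as sets. The number $N_a$ of windows of scale $a$ satisfies
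\begin{equation}\label{eq:Na}
N_a\le2M^{5-a}T .
\end{equation}

\begin{proc}\label{proc:e}
Carry out Steps 1--3 for each $i\in[n]$.
\begin{enumerate}[label=Step \arabic*., leftmargin=*]
\item For each window $J$, let $P_{iJ}$ be the probability that a $\Bin(|J|,\pi)$ variable is at least the observed count $\sum_{t\in J}X_{it}$. Put $e_{iJ}=\delta P_{iJ}^{\delta-1}$.
\item For each $\mu=(\mu_0,\dots,\mu_{\bar a})$ with entries in $\{0,1,M,\dots,M^{\bar a}\}$, put
\begin{equation}\label{eq:Emu}
E_i(\mu)=\exp\Big(-\sum_a\mu_a\Big)\sum_{\cW}\prod_{J\in\cW}\frac{\mu_{a(J)}}{N_{a(J)}}\,e_{iJ},
\end{equation}
where $\cW$ runs over all families of pairwise disjoint windows, including the empty one.
\item Let $w(M^b)=\delta$ for $b=0,\dots,\bar a$ and $w(0)=1-(\bar a+1)\delta$. Put
\[
E_i=\sum_\mu E_i(\mu)\prod_aw(\mu_a).
\]
\end{enumerate}
Then apply the e-BH at level $\alpha$ to $E_1,\dots,E_n$.
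\end{proc}

The entry $\mu_a$ is a guess at the number of useful bursts of scale $a$. When there are many, each of them is cheaper to locate, and Step 3 pays a small price for not knowing how many there are.

The ingredients are known. Step 1 applies the binomial $p$-variable of \citet{TU} to a window, followed by a standard calibrator \citep{VW}. Sparse grids of windows and averaging over them appear in \citet{ADH} and \citet{CW}. Sums of products of $e$-variables over subsets appear in \citet{VW} and \citet{DH}, and mixtures over segmentations in \citet{Willems}.

The sum over $\cW$ in \eqref{eq:Emu} equals $F_T$, where $F_0=1$ and
\[
F_t=F_{t-1}+\sum_{J:\,\max J=t}\frac{\mu_{a(J)}}{N_{a(J)}}\,e_{iJ}\,F_{\min J-1}.
\]
There are at most $M^{\bar a+1}\le MT$ vectors $\mu$. Hence $E_i$ takes $O(M^6T^2)$ arithmetic operations once the binomial tails are tabulated.

\subsection{Comparison}\label{sec:comp}

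Consider a network that is silent, except that each connectable edge is i.i.d.\ $\Ber(\theta)$ during the last $\ell\le\pi T$ time points. The default bet of \citet[Proposition 1]{TU} is zero until the running average exceeds $\pi$, which never happens here. So all of their $e$-variables equal one. All of their binomial $p$-variables are at least $1/2$, since $\Pro\{\Bin(T,\pi)\ge\lfloor\pi T\rfloor\}\ge1/2$. For $\alpha<1/2$, both of their procedures therefore select nothing.

The same is true of every deterministic selection rule that controls the FDR for arbitrary $e$- or $p$-variables. Indeed, under a global null a vector of $e$-values equal to one can have probability one, and a given vector of $p$-values in $[1/2,1]^n$ can have probability $1/2$. By contrast, if $s=o(n)$, Corollary \ref{cor:many} shows that Procedure \ref{proc:e} has power tending to one as soon as $\ell I(\theta)\ge(1+\ep)\log(nT/s)$ for a fixed $\ep>0$. Table \ref{tab} lists the guarantees.

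\begin{table}[h]\centering
\caption{Guarantees available without knowledge of the network}\label{tab}
\begin{tabular}{l|ccc}
\hline
 & FDR under & power if the time & minimax power\\
 & any dependence & average exceeds $\pi$ & for bursts\\ \hline
BY, binomial $p$-variables & $\checkmark$ & $\checkmark$ & --\\
e-BH, default bets & $\checkmark$ & $\checkmark$ & --\\
Procedure \ref{proc:e} & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
\end{tabular}
\end{table}

\section{Statistical Theory}\label{sec:theory}

Sections \ref{sec:te} and \ref{sec:tf} establish validity. Section \ref{sec:tp} bounds the power from below, and Section \ref{sec:to} gives the converse. All the theorems hold for finite $n$ and $T$.

\subsection{Theory for the e-variables}\label{sec:te}

\begin{thm}\label{thm:e}
\begin{enumerate}
\item[(i)] $\E[E_i]\le1$ for every $i\in\cH_0$.
\item[(ii)] For every realization of the data and every nonempty family $\cW$ of disjoint windows, of which $n_a$ have scale $a$,
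\[
\log E_i\ge\sum_{J\in\cW}\left\{(1-\delta)\log\frac1{P_{iJ}}-\log\frac{N_{a(J)}}{n_{a(J)}}-7\log M\right\}.
\]
\end{enumerate}
\end{thm}

Part (ii) allows the family to be chosen after seeing the data. Its penalty $\log(N_a/n_a)$ has the form familiar from FDR thresholding \citep{ABDJ}.

\subsection{Theory for the FDR control}\label{sec:tf}

\begin{thm}\label{thm:fdr}
For every network, Procedure \ref{proc:e} has $\FDR\le\alpha|\cH_0|/n$.
\end{thm}

This is the guarantee of Theorems 3 and 4 in \citet{TU}.

\subsection{Theory for the power guarantee}\label{sec:tp}

\begin{con}\label{con:carry}
There are exactly $s$ connectable edges, and they carry the patterns $\bb_1,\dots,\bb_s$ in some order.
\end{con}

Let $\cN$ be the class of networks that satisfy Condition \ref{con:carry}, and put $\bar\beta(x,c)=s^{-1}\sum_{j=1}^s\beta_{\bb_j}(x,c)$. The procedure knows neither $s$ nor the patterns.

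\begin{thm}\label{thm:power}
There is a constant $C$, depending only on $\pi$, such that for every network in $\cN$, Procedure \ref{proc:e} satisfies
\[
\Pwr\ge\bar\beta\big((1+3\delta)L,\ 30\log M\big)-\frac{C}{\alpha M^2}.
\]
\end{thm}

No relation between $n$ and $T$ is required, and the error term does not depend on the number of bursts. The next result shows that the existing power guarantee is retained. Write $\bar X_{iT}=T^{-1}\sum_tX_{it}$.

\begin{thm}\label{thm:avg}
For every network, Procedure \ref{proc:e} satisfies
\[
\Pwr\ge\frac1s\sum_{i\in\cH_1}\Pro\left(\bar X_{iT}\ge\pi+\sqrt{\frac{L+11\log M}{T}}\right)-\frac1{\alpha M^2}.
\]
\end{thm}

Suppose that $\log n=o(T)$ and $\bar X_{iT}\to\pi_i>\pi$ in probability, as in \citet{TU}. Then each probability in the sum tends to one. So does the power, provided the convergence holds on average over $\cH_1$, which their argument also needs.

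\begin{rem}
Domain knowledge can still be used. Average $E_i$ with any other $e$-variable, such as a betting $e$-variable tailored to a known periodicity. The e-BH at level $\alpha$ then selects every edge that either input would select at level $\alpha/2$. Thus Theorem \ref{thm:fdr} is unchanged, and Theorems \ref{thm:power} and \ref{thm:avg} hold with $\alpha/2$ in place of $\alpha$.
\end{rem}

\subsection{Theory for the optimality}\label{sec:to}

\begin{con}\label{con:room}
Each $\bb_j$ is nonempty, and either its lengths sum to at most $(1-1/M)T$ or its bursts are all identical.
\end{con}

This excludes patterns in which one burst is so long that it dictates the position of another.

\begin{thm}\label{thm:lower}
Suppose that Condition \ref{con:room} holds. For every procedure, which may depend on $s$ and on $\bb_1,\dots,\bb_s$, there is a network in $\cN$ on which
\[
\Pwr-\FDR\le\bar\beta\big(L,\ -6\log M\big)+\frac5M+4\Big(\frac sn\Big)^{1/3}.
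\]
In this network the edges are independent, the null edges are i.i.d.\ $\Ber(\pi)$, the bursts occur at deterministic times, and $\xi_{it}\le\pi$ outside the bursts.
\end{thm}

The FDR has to appear on the left, because selecting all edges with probability $\alpha$ gives power $\alpha$ without any data. Define the minimax value
\[
\cV=\sup_{\text{procedures}}\ \inf_{\cN}\ (\Pwr-\FDR).
\]
Then $1-\cV$ is the minimax sum of the false discovery and false negative rates. Under Condition \ref{con:room}, Theorems \ref{thm:fdr} and \ref{thm:power} with $\alpha=1/M$, together with Theorem \ref{thm:lower}, give
\begin{equation}\label{eq:sandwich}
\bar\beta\big((1+3\delta)L,30\log M\big)-\frac{C+1}M\le\cV\le\bar\beta\big(L,-6\log M\big)+\frac5M+4\Big(\frac sn\Big)^{1/3}.
\end{equation}
The left side is achieved by one procedure under all forms of dependence. The right side binds even a procedure that is told the patterns and that the edges are independent. In sparse networks, robustness and adaptation together thus cost no more than the gap in \eqref{eq:sandwich}.

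We have not optimized the constant $30$, but the order $\log M\sim\log\log T$ of the shift in Theorem \ref{thm:power} cannot be reduced by any procedure.

\begin{prop}\label{prop:shift}
Fix $\kappa\in(0,1)$, and let $s=1$ and $n=T\to\infty$. There are patterns with one burst for which $\bar\beta((1+3\delta)L,\kappa\log M)=1$ and yet $\cV\to0$.
\end{prop}

\section{Explicit Thresholds}\label{sec:explicit}

We evaluate the benchmark for a few unequal bursts in Section \ref{sec:few}, and for any number of equal bursts in Section \ref{sec:many}. Throughout, $T\to\infty$, $s=o(n)$, and $\pi$ and $\alpha$ are fixed. All connectable edges carry the same pattern, which may vary with $T$ and satisfies Condition \ref{con:room}. We call the pattern \textit{discoverable} if the power of Procedure \ref{proc:e} tends to one uniformly over $\cN$, and \textit{hidden} if $\cV\to0$. For a hidden pattern, every procedure with $\FDR\le\alpha$ on $\cN$ has worst-case power at most $\alpha+o(1)$.

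\subsection{A few bursts}\label{sec:few}

\begin{cor}\label{cor:few}
\begin{enumerate}
\item[(i)] Let $K$ be fixed and $L/\sqrt{\log T}\to\infty$. Put
\[
\Gamma=\sum_{k=1}^K\Big(\ell_kI(\theta_k)-\log\frac T{\ell_k}\Big)_+ .
\]
The pattern is discoverable if $\liminf\Gamma/L>1$, and hidden if $\limsup\Gamma/L<1$.
\item[(ii)] Let the pattern be one burst $(\ell,\theta)$ with $\theta$ bounded away from one, and let $(\log\log T)^2\ll L\ll(\log T)^4$. Suppose that
\[
\frac{\ell I(\theta)-\log\{nT/(s\ell)\}}{\sqrt{\Var\Lambda_1}}\to z\in\mathbb R .
\]
Then $\cV\to\Phi(z)$, where $\Phi$ is the standard normal distribution function, and Procedure \ref{proc:e} has power at least $\Phi(z)-o(1)$ uniformly over $\cN$.
\end{enumerate}
\end{cor}

For $\ell=T$, part (ii) is a binary counterpart of Theorem 1 in \citet{ACR}, valid under arbitrary dependence. Even for constant activity, it replaces the fixed margin of \citet{TU} by the sharp threshold $T\kl(\theta,\pi)\sim\log(n/s)$.

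\subsection{Many bursts}\label{sec:many}

For $K$ copies of $(\ell,\theta)$, define
\begin{gather*}
A=\log\frac T{K\ell}+\frac LK,\qquad B=\Big(\log\frac KL\Big)_+,\\
\theta^\dagger=\max\{x\in[\theta,1]:\ell\kl(x,\theta)\le B\},\qquad G=\ell\phi_\theta(\theta^\dagger).
\end{gather*}

\begin{cor}\label{cor:many}
Suppose that $\max\{A,G\}/\log\log T\to\infty$. The pattern is discoverable if $\liminf G/A>1$, and hidden if $\limsup G/A<1$.
\end{cor}

There are two regimes. If $K\le L$, then $G=\ell I(\theta)$, all bursts contribute, and the threshold is
\[
K\ell\kl(\theta,\pi)\sim\log\frac ns+K\log\frac T{K\ell}.
\]
If $K>L$, the evidence comes from the bursts that happen to look strongest. About $L$ of them reach the frequency $\theta^\dagger$, and $G$ is their log-likelihood ratio.

To compare with the Gaussian literature, let $N=T/\ell$ and $\ell$ both be positive powers of $T$. Take $K=N^{1-b+o(1)}$, $L=N^{\gamma+o(1)}$ and $\ell I(\theta)=r\log N$, where $r>0$, $0<b<1$ and $0\le\gamma<1-b$. Then $\theta$ and $\theta^\dagger$ tend to $\pi$, and a Taylor expansion gives $G\sim\ell I(\theta)+2\sqrt{B\ell I(\theta)}$. Since $A\sim b\log N$ and $B\sim(1-b-\gamma)\log N$, the threshold is
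\[
r^*=\Big(\sqrt{1-\gamma}-\sqrt{1-b-\gamma}\Big)^2 .
\]
For $\gamma=0$ this equals $(1-\sqrt{1-b})^2$ for all $b\in(0,1)$. The boundary of \citet{KW}, where the sequence is exactly null between blocks, agrees with it for $b\ge3/4$ and is strictly lower for $b<3/4$. The gain that higher criticism achieves in that range is unavailable here, because quiet periods can offset a small excess of moderately active windows.

\section{Conclusion}\label{sec:concl}

We have constructed a procedure for network exploration that controls the FDR under arbitrary dependence and has a finite-sample power guarantee for every burst pattern. In sparse networks the guarantee is minimax in the sense of \eqref{eq:sandwich}. It yields sharp thresholds where previously only a sufficient condition on time averages was known.

Several questions remain. (i) Theorem \ref{thm:lower} is sharp only for $s=o(n)$, and Corollary \ref{cor:many} leaves out the case in which $A$ and $G$ are both $O(\log\log T)$. (ii) Our optimality is over the worst timing of the bursts. If the timing is periodic or shared among edges, more power is possible. (iii) The constants in Procedure \ref{proc:e} were chosen for the proofs. We report no numerical experiments, and for short series the weights would need tuning.

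\appendix
\section{Appendix: Proofs of the Theoretical Results}

\subsection{Proof of Theorem \ref{thm:e}}

\begin{proof}
(i) Let $i\in\cH_0$, and let $U_1,\dots,U_T$ be independent uniform variables on $(0,1)$, independent of the data. Put
\[
X_t^+=X_{it}\vee\mathbb I\{U_t\le(\pi-\xi_{it})/(1-\xi_{it})\}.
\]
Given $\cF_{t-1}$ and $U_1,\dots,U_{t-1}$, this variable is $\Ber(\pi)$. So $(X_t^+)$ is an i.i.d.\ $\Ber(\pi)$ sequence that dominates $(X_{it})$. Since $E_i$ is nondecreasing in each observation, it suffices to treat the i.i.d.\ case. There $\E[e_{iJ}]\le\int_0^1\delta p^{\delta-1}dp=1$, and disjoint windows are independent. Dropping the disjointness constraint after taking expectations,
\[
\E[E_i(\mu)]\le\prod_ae^{-\mu_a}(1+\mu_a/N_a)^{N_a}\le1 .
\]
The weights in Step 3 sum to one, which proves (i).

(ii) If $n_a=0$, take $\mu_a=0$. Otherwise take for $\mu_a$ the largest power of $M$ not exceeding $n_a$, which is allowed because $n_a\le T$. Keep only the term of $E_i$ that belongs to this $\mu$ and this $\cW$. The scales with $n_a=0$ contribute a factor of at least $(1-1/M)^M\ge1/4$. For the other scales, $w(\mu_a)\ge M^{-2n_a}$, $e^{-\mu_a}\ge e^{-n_a}$ and $\mu_a\ge n_a/M$. As $e_{iJ}=M^{-2}P_{iJ}^{\delta-1}$, we obtain
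\[
\log E_i\ge-\log4+\sum_{J\in\cW}\left\{(1-\delta)\log\frac1{P_{iJ}}-\log\frac{N_{a(J)}}{n_{a(J)}}-5\log M-1\right\}.
\]
The claim follows from $1+\log4\le2\log M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fdr}}

\begin{proof}
We repeat the argument of \citet{WR}. Every selected edge has $E_i\ge n/(\alpha|\what\cH_1|)$. Hence the false discovery proportion is at most $(\alpha/n)\sum_{i\in\cH_0}E_i$, and Theorem \ref{thm:e}(i) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

The first lemma reduces the problem to a single edge.

\begin{lem}\label{lem:ebh}
For every network, Procedure \ref{proc:e} satisfies
\[
\Pwr\ge\frac1s\sum_{i\in\cH_1}\Pro(\log E_i\ge L+2\log M)-\frac1{\alpha M^2}.
\]
\end{lem}

\begin{proof}
Let $S$ be the number of $i\in\cH_1$ with $E_i\ge M^2n/s$. If $S\ge s/(\alpha M^2)$, these $S$ edges have $E_i\ge n/(\alpha S)$ and are all selected. So $|\cH_1\cap\what\cH_1|\ge S-s/(\alpha M^2)$ in every case. Take expectations.
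\end{proof}

For $Z\sim\Ber(\theta)$, let $\psi_\theta(t)=\log\E\exp\{t\phi_\theta(Z)\}$. For $\theta<1$, let $\omega_\theta=\log[\theta(1-\pi)/\{\pi(1-\theta)\}]$ be the slope of $\phi_\theta$.

\begin{lem}\label{lem:ber}
The constant $C_0=\sup_{\pi<\theta<1}(1-\theta)\omega_\theta^2/I(\theta)$ is finite. For all $\theta\in(\pi,1]$:
\begin{enumerate}
\item[(a)] $\Var\phi_\theta(Z')\le C_0I(\theta)$ if $Z'\sim\Ber(x)$ with $x\in[\theta,1]$;
\item[(b)] $\psi_\theta(t)\le I(\theta)(t+C_0t^2/2)$ for $t\ge0$;
\item[(c)] $\psi_\theta(-t)\le-\pi(1-\pi)I(\theta)t$ for $0\le t\le1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
The ratio that defines $C_0$ is continuous, and it tends to $2/\pi$ as $\theta\downarrow\pi$ and to $0$ as $\theta\uparrow1$. For $\theta=1$ the three claims are immediate, since $\psi_1(t)=tI(1)$. Let $\theta<1$. The variance in (a) is $x(1-x)\omega_\theta^2\le(1-\theta)\omega_\theta^2$. For $t\ge0$, $\psi_\theta''(t)$ is such a variance, and $\psi_\theta'(0)=I(\theta)$; this gives (b). For (c), Le Cam's inequality gives
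\[
e^{2\psi_\theta(-1/2)}=\Big(\sqrt{\theta\pi}+\sqrt{(1-\theta)(1-\pi)}\Big)^2\le1-(\theta-\pi)^2 .
\]
Also $(\theta-\pi)^2\ge\pi(1-\pi)I(\theta)$, because the $\chi^2$ divergence dominates $\kl$. This proves (c) at $t=1/2$, and convexity with $\psi_\theta(0)=0$ gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Put $M_0=4(1+C_0)/\{\pi(1-\pi)\}$ and $C=M_0^2$. If $M<M_0$, the bound is negative, so assume $M\ge M_0$. Let edge $i$ carry a nonempty pattern $\bb$. By Lemma \ref{lem:ebh} and $2e^{-M}\le M^{-2}$, it suffices to show
\begin{equation}\label{eq:goal}
\Pro(\log E_i\ge L+2\log M)\ge\beta_\bb\big((1+3\delta)L,30\log M\big)-2e^{-M}.
\end{equation}

\textit{Step 1: a window inside each burst.} Let $a_k$ be the least integer $a\ge0$ with $\ell_k\le M^{5+a}$. If $a_k=0$, put $m_k=\ell_k$. Otherwise $M^{a_k}<\ell_k/M^4$, and we put $m_k=(\lfloor\ell_k/M^{a_k}\rfloor-1)M^{a_k}$. In both cases $a_k\le\bar a$ and
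\begin{equation}\label{eq:core}
\ell_k-m_k\le2\ell_k/M^4,\qquad m_k\ge\ell_k/2 .
\end{equation}
Wherever it lies, the $k$th burst contains a window of scale $a_k$ and length $m_k$. Let $J_k$ be the earliest one. It is a function of $\tau_k$, and $J_1,\dots,J_K$ are disjoint.

\textit{Step 2: coupling.} Label the time points of $J_k$ in order by $(k,1),\dots,(k,m_k)$, and the other points of the burst by $(k,m_k+1),\dots,(k,\ell_k)$. The event that time $t$ has label $(k,u)$ is a union of events $\{\tau_k=v\}$ with $v<t$, so it belongs to $\cF_{t-1}$. On this event put $Z_{ku}=X_{it}\mathbb I\{U_t\le\theta_k/\xi_{it}\}$, with independent uniform variables $U_t$ as before.

Fix real numbers $\eta_{ku}$. Consider the process that starts at one and is multiplied at time $t$ by
\[
\exp(\eta_{ku}Z_{ku})/(1-\theta_k+\theta_ke^{\eta_{ku}})
\]
if $t$ has label $(k,u)$, and by one if $t$ has no label. It is a martingale for the filtration enlarged by the $U_t$, and every label occurs exactly once. Its expectation at time $T$ therefore identifies the joint moment generating function of the $Z_{ku}$. They are independent with $Z_{ku}\sim\Ber(\theta_k)$, and we use them in Definition \ref{def:beta}.

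Write $\Lambda_k=\Lambda_k'+\Lambda_k''$, where $\Lambda_k'$ is the sum over $u\le m_k$. Let $e^{-Y_k}$ be the upper tail of $\Bin(m_k,\pi)$ at $\sum_{u\le m_k}Z_{ku}$. The $Y_k$ are independent, and $\log(1/P_{iJ_k})\ge Y_k$.

\textit{Step 3: the part of a burst outside its window.} By Markov's inequality,
\[
\Pro(\Lambda_k''>\delta\Lambda_k'+1)\le\exp\big\{-2M+(\ell_k-m_k)\psi_{\theta_k}(2M)+m_k\psi_{\theta_k}(-2/M)\big\}.
\]
By \eqref{eq:core} and Lemma \ref{lem:ber}, the last two terms in the exponent sum to at most
\[
\ell_kI(\theta_k)\left\{\frac{4(1+C_0)}{M^2}-\frac{\pi(1-\pi)}M\right\}\le0 .
\]
Since $K\le e^M$, with probability at least $1-e^{-M}$ we have
\begin{equation}\label{eq:ev1}
\Lambda_k\le(1+\delta)\Lambda_k'+1\qquad\text{for all }k.
\end{equation}

\textit{Step 4: an allocation.} Put $q_k(y)=\Pro(Y_k\ge y)$ and $\nu_a(y)=\sum_{k:a_k=a}q_k(y)$. Define
\[
T_k=\frac T{M^2}\,\E\left[\frac1{1\vee\nu_{a_k}(Y_k)}\right].
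\]
Identical bursts receive the same value. We bound the total by a harmonic sum, as in \citet{BY}. For $v>0$,
\[
\sum_{k:a_k=a}\Pro\{\nu_a(Y_k)\le v\}\le\min\{v,T\}.
\]
Indeed, let $y_0$ be the smallest possible value of these $Y_k$ with $\nu_a(y_0)\le v$. The sum is then at most $\nu_a(y_0)$, and it is zero if there is no such value. Since $1/(1\vee x)=\int_1^\infty\mathbb I\{x\le v\}v^{-2}dv$, we get
\[
\sum_kT_k\le\frac T{M^2}(\bar a+1)(1+\log T)\le\frac T{M^2}(M-1)(M+1)\le T .
\]
Thus $(T_k)$ is an allocation. Restricting the expectation in $T_k$ to $\{Y_k\ge y\}$ and using that $\nu_a$ is nonincreasing, we also have
\begin{equation}\label{eq:q}
q_k(y)\le\{1\vee\nu_{a_k}(y)\}\,M^2T_k/T\qquad\text{for all }y.
\end{equation}

\textit{Step 5: from the allocation to ranks.} Let $r_k=|\{k':a_{k'}=a_k,\ Y_{k'}\ge Y_k\}|\ge1$. Given $Y_k=y$, this is a sum of independent indicators with mean at least $\nu_{a_k}(y)$. If $\nu_{a_k}(y)>16M$, the Chernoff bound shows that $r_k\ge\nu_{a_k}(y)/2$ except with conditional probability $e^{-2M}$. If $\nu_{a_k}(y)\le16M$, the next inequality holds trivially. So with probability at least $1-e^{-M}$,
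\begin{equation}\label{eq:ev2}
1\vee\nu_{a_k}(Y_k)\le16Mr_k\qquad\text{for all }k.
\end{equation}

Work from now on in the event where \eqref{eq:ev1} and \eqref{eq:ev2} hold. The likelihood ratio of $\Bin(m_k,\theta_k)$ to $\Bin(m_k,\pi)$ is nondecreasing in the count, and equals $e^{\Lambda_k'}$ at the realized count. Summing over the upper tail gives $q_k(Y_k)\ge e^{\Lambda_k'-Y_k}$. Put
\[
D_k=\log(T_k/\ell_k)\le M,\qquad V_k=Y_k-\log(N_{a_k}/r_k).
\]
By \eqref{eq:Na}, $\ell_kN_{a_k}\le2M^{10}T$. Together with \eqref{eq:q} and \eqref{eq:ev2}, this yields
\[
\Lambda_k'-D_k\le Y_k+\log\frac{16M^3r_k\ell_k}T\le V_k+\log(32M^{13})\le V_k+15\log M .
\]
By \eqref{eq:ev1}, $\Lambda_k-D_k\le(1+\delta)(V_k+15\log M)+2$. As $27(1+\delta)\log M+2\le30\log M$ for $M\ge8$, we conclude that
\begin{equation}\label{eq:WV}
W(30\log M)\le(1+\delta)\sum_k(V_k-12\log M)_+ .
\end{equation}

\textit{Step 6: choosing the family.} Suppose also that $W(30\log M)>(1+3\delta)L$. Then some $V_k$ exceeds $12\log M$. For each scale $a$ that has such an index, let $k^*$ be one with the smallest $Y_k$ among them. Put into $\cW$ all $J_k$ with $a_k=a$ and $Y_k\ge Y_{k^*}$, so that $n_a=r_{k^*}$. Every $k$ with a positive term in \eqref{eq:WV} is chosen.

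For a chosen $k$ of scale $a$, let $V_k^*=Y_k-\log(N_a/n_a)$. Since $r_k\le n_a$ and $Y_k\ge Y_{k^*}$, we have $V_k^*\ge\max\{V_k,V_{k^*}\}$. Hence $V_k^*-12\log M\ge(V_k-12\log M)_+$. Moreover $\delta\log N_a\le1$ by \eqref{eq:Na}. The summand of $J_k$ in Theorem \ref{thm:e}(ii) is therefore at least
\[
(1-\delta)V_k^*-1-7\log M\ge(1-\delta)(V_k-12\log M)_++2\log M .
\]
Summing over the nonempty family $\cW$ and using \eqref{eq:WV},
\[
\log E_i\ge\frac{1-\delta}{1+\delta}\,W(30\log M)+2\log M\ge L+2\log M,
\]
because $(1-\delta)(1+3\delta)\ge1+\delta$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}

\begin{proof}
There are at most $M$ cells of scale $\bar a$. So $[T]$ is a window of that scale, and $N_{\bar a}\le M^2$. Theorem \ref{thm:e}(ii) with $\cW=\{[T]\}$ and Hoeffding's inequality give
\[
\log E_i\ge2(1-\delta)T(\bar X_{iT}-\pi)_+^2-9\log M\ge T(\bar X_{iT}-\pi)_+^2-9\log M .
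\]
Now apply Lemma \ref{lem:ebh}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first reduce the claim to a bound on the likelihood ratio of one edge. The prior places one signal in each of $s$ groups, a device also used by \citet{ACR}.

\begin{lem}\label{lem:prior}
For $j\in[s]$, let $\bb_j$ be nonempty, and let $\mathsf Q_j\ll\mathsf P_j$ be laws of a pair $(x,\sigma)$, where $x\in\{0,1\}^T$ and the mark $\sigma$ lies in a finite set. Suppose that $x$ is i.i.d.\ $\Ber(\pi)$ under $\mathsf P_j$, and that its law under $\mathsf Q_j$ is a finite mixture of laws that carry $\bb_j$. Put $\varrho_j=d\mathsf Q_j/d\mathsf P_j$. For every procedure and every $\gamma>0$, there is a network in $\cN$ with
\[
\Pwr-\FDR\le\frac1s\sum_{j=1}^s\mathsf Q_j(\varrho_j>\gamma n/s)+4\gamma^{1/3}.
\]
Its edges are independent, and each is either i.i.d.\ $\Ber(\pi)$ or follows one of the mixture components.
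\end{lem}

\begin{proof}
Form $s$ disjoint groups of $g=\lfloor n/s\rfloor\ge n/(2s)$ edges. In group $j$, choose an edge $i_j$ uniformly and give it a pair drawn from $\mathsf Q_j$. Give the other edges of the group pairs drawn from $\mathsf P_j$. Leftover edges are i.i.d.\ $\Ber(\pi)$, and all draws are independent. The law of the data is then a mixture of networks of the stated form. So it suffices to bound $\Pwr-\FDR$ under this mixture.

Let $\varrho_{ji}$ be the value of $\varrho_j$ at the pair of edge $i$, and $\bar\varrho_j$ its average over group $j$. The pairs of the group have density $\bar\varrho_j$ with respect to $\mathsf P_j^{\otimes g}$. Hence $\Pro(\bar\varrho_j\le\eta)\le\eta$, where we take $\eta=(2\gamma)^{1/3}$. Given all pairs and the randomization of the procedure, the probability that $i_j=i$ is $\varrho_{ji}/(g\bar\varrho_j)$. This is at most $2\gamma/\eta$ if $\varrho_{ji}\le\gamma n/s$ and $\bar\varrho_j>\eta$. Consequently,
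\[
\sum_j\Pro\Big(i_j\in\what\cH_1,\ |\what\cH_1|\le\frac s\eta,\ \varrho_{ji_j}\le\frac{\gamma n}s,\ \bar\varrho_j>\eta\Big)\le\frac s\eta\cdot\frac{2\gamma}\eta=s\eta .
\]
If $|\what\cH_1|>s/\eta$, the false discovery proportion exceeds $1-\eta$. Thus $\Pro(|\what\cH_1|>s/\eta)\le\FDR+\eta$. Adding up,
\[
\Pwr\le\FDR+\frac1s\sum_j\mathsf Q_j(\varrho_j>\gamma n/s)+3\eta,
\]
and $3\eta\le4\gamma^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix one of the patterns, and drop the index $j$. Take an allocation that attains $\beta_\bb(L,-6\log M)$.

\textit{Step 1: room for each burst.} If $\sum_k\ell_k\le(1-1/M)T$, put $R_k=\lceil T_k/(M\ell_k)\rceil$. Otherwise the bursts are identical, so $T_k\le T/K$, and we put $R_k=\lfloor T/(K\ell_k)\rfloor$. In both cases
\[
R_k\ge\max\{1,T_k/(M\ell_k)\},\qquad\sum_kR_k\ell_k\le T .
\]
Reserve for burst $k$ its own stretch of $R_k$ consecutive slots of length $\ell_k$. Under both $\mathsf P$ and $\mathsf Q$, the stretches are independent, and the remaining time points are independent $\Ber(\pi)$. Let $p_k=\min\{1,2M/R_k\}\le2M^2\ell_k/T_k$.

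\textit{Step 2: the two laws.} We use the truncation of likelihood ratios due to \citet{Huber}. Let $f_0$ and $f_1$ be the mass functions of $\Ber(\pi)^{\otimes\ell_k}$ and $\Ber(\theta_k)^{\otimes\ell_k}$. Visit the slots of stretch $k$ in order, with $p=p_k$ in every slot but the last, and $p=1$ in the last. As long as no slot has been marked, the mark and the content $x$ of the current slot have the following joint masses:
\[
\begin{array}{c|cc}
 & \text{marked} & \text{unmarked}\\ \hline
\mathsf Q & pf_1(x) & (1-p)\{f_0(x)-pf_1(x)\}_+/\zeta\\
\mathsf P & \min\{f_0(x),pf_1(x)\} & \{f_0(x)-pf_1(x)\}_+
\end{array}
\]
Here $\zeta=\sum_x\{f_0(x)-pf_1(x)\}_+$, which is positive and at least $1-p$. After a marked slot, the remaining slots of the stretch are unmarked and drawn independently from $f_0$, under both laws. The mark $\sigma$ lists the marked slots.

The row for $\mathsf P$ sums to $f_0(x)$, so the sequence is i.i.d.\ $\Ber(\pi)$ under $\mathsf P$. Under $\mathsf Q$ each stretch has exactly one marked slot. Given $\sigma$, the slots are independent and the marked ones have law $f_1$. So the sequence carries $\bb$ at deterministic times, and the log-likelihood ratios of the marked slots are distributed as $(\Lambda_k)_k$. Given $\sigma$, each unmarked slot has a density with respect to $f_0$ that is nonincreasing in every coordinate. Its conditional probabilities of a one are therefore at most $\pi$.

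\textit{Step 3: the likelihood ratio.} The table shows that $\mathsf Q\ll\mathsf P$. An unmarked slot contributes a factor of at most one to $\varrho$, and a marked slot contributes $\max\{1,pe^{\Lambda_k}\}$. The marked slot has $p=p_k$ unless $p_k<1$ and it is the last slot. That exception has $\mathsf Q$-probability $(1-p_k)^{R_k-1}\le e^{1-2M}$. Hence, outside an event of $\mathsf Q$-probability $Ke^{1-2M}\le1/M$,
\[
\log\varrho\le\sum_k(\Lambda_k+\log p_k)_+\le W(-3\log M).
\]
If $W(-3\log M)>0$, one of its terms is positive, so $W(-6\log M)\ge W(-3\log M)+3\log M$. Thus $W(-6\log M)\le L$ implies $W(-3\log M)\le(L-3\log M)_+$. With $\gamma=\max\{s/n,M^{-3}\}$, we obtain
\[
\mathsf Q(\varrho>\gamma n/s)\le\beta_\bb(L,-6\log M)+1/M .
\]
Lemma \ref{lem:prior} now gives the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shift}}

\begin{proof}
Take the burst $(\ell,1)$, where $\ell$ is the least positive integer with $\ell\pi^{-\ell}>eT^2M^\kappa$. Then $\ell$ is of order $M$, and $\pi^{-\ell}=O(T^2M^{\kappa-1})$. Here $L=\log T$ and $\Lambda_1=\ell\log(1/\pi)$, so
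\[
\Lambda_1-\log(T/\ell)-\kappa\log M>L+1\ge(1+3\delta)L .
\]
This is the first claim.

Let $\mathsf P$ be the i.i.d.\ $\Ber(\pi)$ law, with a trivial mark. Obtain $\mathsf Q$ by overwriting a uniformly chosen interval of length $\ell$ with ones. Then $\varrho$ is $\pi^{-\ell}/(T-\ell+1)$ times the number of intervals of length $\ell$ that contain only ones. An interval shifted by $d$ from the chosen one contains only ones with probability $\pi^{\min\{d,\ell\}}$. Therefore
\[
\E_{\mathsf Q}[\varrho]\le1+\frac{\pi^{-\ell}}{T-\ell+1}\cdot\frac{1+\pi}{1-\pi}=O(nM^{\kappa-1}).
\]
Apply Markov's inequality and Lemma \ref{lem:prior} with $\gamma=M^{(\kappa-1)/2}$. This gives $\cV\le o(1)$, and selecting nothing shows that $\cV\ge0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:few}}

\begin{proof}
(i) Put $\widetilde W=\sum_k\{\Lambda_k-\log(T/\ell_k)\}_+$. For $c\ge0$, every allocation has $W(c)\ge\widetilde W-Kc$, and the allocation $T_k=T/K$ has $W(-c)\le\widetilde W+K(c+\log K)$. Since $\ell_kI(\theta_k)\le\Gamma+\log T$, Lemma \ref{lem:ber}(a) gives
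\[
\widetilde W=\Gamma+O_p\big(\sqrt{\Gamma+\log T}\big)=\Gamma+o_p(\Gamma+L).
\]
As $\log M=o(L)$, the claims follow from Theorems \ref{thm:power} and \ref{thm:lower}.

(ii) Here $\beta_\bb(x,c)=\Pro\{\Lambda_1>x+\log(T/\ell)+c\}$. Because $\theta$ is bounded away from one, $\Var\Lambda_1$ is of exact order $\ell I(\theta)$. The hypothesis then forces $\ell I(\theta)\sim L+\log(T/\ell)\ge L$. So $\ell\to\infty$, and both $\log M$ and $\delta L$ are $o(\sqrt{\Var\Lambda_1})$. By the central limit theorem, the benchmarks in Theorems \ref{thm:power} and \ref{thm:lower} both tend to $\Phi(z)$. Theorem \ref{thm:power} and \eqref{eq:sandwich} complete the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:many}}

\begin{proof}
Put $D=\log\{T/(K\ell)\}\ge0$, so that $A=D+L/K$. The least favorable allocation has $W(c)=\sum_k(\Lambda_k-D-c)_+$. Note that $G\ge\ell I(\theta)$ and $L\to\infty$.

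\textit{Discoverable case.} Let $A\le(1-4\ep)G$ for a fixed $\ep>0$, and let $c=30\log M=o(G)$. By Theorem \ref{thm:power}, it suffices to show that $W(c)>(1+3\delta)L$ with probability tending to one. Passing to subsequences, we may treat $K\le L$ and $K>L$ separately.

If $K\le L$, then $G=\ell I(\theta)$. The sum $\sum_k\Lambda_k$ has mean $KG\to\infty$ and variance at most $C_0KG$. Eventually $(1+3\delta)L+K(D+c)\le(1-3\ep)KG$. Since $W(c)\ge\sum_k\Lambda_k-K(D+c)$, Chebyshev's inequality gives the claim.

If $K>L$, put $x=\theta+(1-\ep)(\theta^\dagger-\theta)$. When the $Z_{1u}$ are drawn from $\Ber(x)$, the variable $\Lambda_1$ has mean at least $(1-\ep)G$ and variance at most $C_0G$. So the event $\{\Lambda_1\ge(1-2\ep)G\}$ has probability $p_x\to1$ under this law. Let $p_\theta$ be its probability under $\Ber(\theta)$. By the data processing inequality and convexity,
\[
p_x\log\frac1{p_\theta}-\log2\le\kl(p_x,p_\theta)\le\ell\kl(x,\theta)\le(1-\ep)B .
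\]
Hence eventually $p_\theta\ge e^{-B-1}=L/(eK)$. With probability tending to one, at least $L/3$ bursts then have $\Lambda_k\ge(1-2\ep)G$. Each of them contributes at least $\ep G\to\infty$ to $W(c)$, which gives the claim.

\textit{Hidden case.} Let $G\le(1-4\ep)A$, and let $c=6\log M$, which is eventually at most $\ep A$. We first show that
\begin{equation}\label{eq:tail}
\Pro(\Lambda_1>G+v)\le\exp\{-B-v^2/(2C_0A)\},\qquad v\ge0 .
\end{equation}
If $\theta^\dagger=1$, the left side is zero. Otherwise $\ell\kl(\theta^\dagger,\theta)=B$, and the event says that the mean of the $Z_{1u}$ exceeds $x=\theta^\dagger+v/(\ell\omega_\theta)$. We may assume $x<1$. On $[\theta,1)$, the function $\kl(\cdot,\theta)$ is nondecreasing and has second derivative at least $1/(1-\theta)$. Thus
\[
\ell\kl(x,\theta)\ge B+\frac{v^2}{2\ell(1-\theta)\omega_\theta^2}\ge B+\frac{v^2}{2C_0A},
\]
and \eqref{eq:tail} follows from the Chernoff bound. Now
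\[
W(-c)\le K(G+\ep A+c-D)_++\sum_k(\Lambda_k-G-\ep A)_+ .
\]
The first term is at most $K\{(1-2\ep)A-D\}_+\le(1-2\ep)L$. By \eqref{eq:tail} and $Ke^{-B}\le L$, the second has expectation at most $L\int_{\ep A}^\infty e^{-v^2/(2C_0A)}dv=o(L)$. So $\Pro\{W(-c)>L\}\to0$, and Theorem \ref{thm:lower} applies.
\end{proof}

\end{document}
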